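# Differentially Private Query Release via Stability on Unbounded Streams

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how stable a query must be for its exact answer to be released under $(\varepsilon,\delta)$-differential privacy, in an adaptive stream of queries that never ends. Suppose that all but $k$ of the queries are stable and have answers agreeing with one member of a known class of Littlestone dimension $d$. We prove that, for every class, the optimal stability margin is
$$\Theta\Big(\big(\sqrt{k\log(1/\delta)}+\log(1/\delta)+\log(d+1)\big)/\varepsilon\Big).$$
The number $m$ of queries does not appear, and a finite margin exists exactly when the class is online learnable. The upper bound comes from a new sparse vector algorithm, which removes the factor $\log m$ from the textbook accuracy theorem under the same hypothesis on the queries. For numerical queries we give an algorithm that never halts and whose error bound holds with probability one, and we characterize how its error can grow with the number of nonzero answers. All of these bounds are optimal up to absolute constants.

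## 1 INTRODUCTION

An analytics system is rarely asked just one question. A dashboard recomputes its list of popular products every hour, and a prediction service labels inputs for as long as it runs. The answers are often discrete, and most of them would not change if a few users left the dataset. Differential Privacy (DP) [2] allows such a *stable* answer to be released exactly, after a private test of its stability [3, 4].

To run many tests on one privacy budget, Bassily, Thakkar and Thakurta [5] combined stability with the Sparse Vector Technique (SVT) [6, 7]. Carvalho, Wang, Gondara and Miao [1] refined this combination, used it to select top elements at a privacy cost that does not grow with the size of the selected set, and proposed it as a framework for arbitrary online queries. With $m$ queries, of which $k$ are not sufficiently stable, the framework needs answers that survive the change of about $\sqrt{k\log(1/\delta)}\,\log(m/\delta)/\varepsilon$ users. We call this number the *margin*.

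The aim of the framework is that stable answers should cost nothing. However, the factor $\log m$ charges for every query, so no fixed margin serves a stream that never ends. The same factor appears in the accuracy theorem of SVT itself, and lower bounds for neighboring problems [8, 9] make it look unavoidable.

We show that it can be avoided. The logarithm is added to the other terms instead of multiplying them, and it counts only the answers that could not have been predicted from earlier ones.

### 1.1 CONTRIBUTIONS

Throughout, $L=\ln(2/\delta)$. Table 1 summarizes the results.

**A sparse vector algorithm with no horizon.** Our algorithm **QSV** separates queries with value at most $0$ from queries with value at least $T$. If at most $d$ values are positive and at most $k$ lie in $(0,T)$, then $T=O((\sqrt{kL}+L+\ln d)/\varepsilon)$ suffices on an infinite stream (Theorem 4.1). All three terms are necessary (Theorem 4.6).

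**The optimal margin for every class of answers.** Our main result, Theorem 5.3, shows that the optimal margin on unbounded streams depends on the class of possible answers only through the logarithm of its Littlestone dimension. Taking all answer sequences of length $m$ gives the optimal margin in the setting of [1, 5].

**Numerical answers.** We answer an infinite adaptive stream with error $O(\sigma_k)$ while at most $k$ answers are nonzero, for all $k$ at once. Up to constants, this is possible if and only if $\sigma_1\ge L/\varepsilon$ and $\sum_k\sigma_k^{-2}\le\varepsilon^2/L$ (Theorems 5.6 and 5.7). The algorithm also handles streams that are only approximately sparse.

Table 1: Margin or error times $\varepsilon$, up to constants, for $m$ adaptive queries and constant failure probability. Bounds without $m$ hold, and are optimal, on unbounded streams.

| Problem | Previous bound | This work |
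|---|---|---|
| Threshold tests, $k$ positive values | $\sqrt{kL}\,\ln m$ [7] | $\sqrt{kL}+L$ |
| Numerical answers, $k$ nonzero values | $\sqrt{kL}\,\ln m$ [7] | $\sqrt{kL}+L$ |
| Stable queries, $k$ exceptions | $\sqrt{kL}\,\ln(m/\delta)$ [1, 5] | $\sqrt{kL}+L+\ln m$ |
| The same, class of dimension $d$ | grows with $m$ | $\sqrt{kL}+L+\ln(d+1)$ |

Privacy holds on every input. Utility is conditional on the stated counts, and once they are exceeded our algorithms may miss large values without warning. Section 4 shows that no algorithm for unbounded streams can give such a warning.

### 1.2 RELATED WORK

The classical SVT has a further property: it is accurate until it halts, and it halts only after reporting $k$ large queries. Private multiplicative weights [19] relies on this. Steinke and Ullman [8] showed that finding $k$ large queries among $m$ can require error $\Omega(\sqrt k\log m)$, so we do not improve applications of that kind. In their hard instances, far more than $k$ queries are near the threshold. BetweenThresholds [10] and target charging [11] spend privacy only on queries reported to be near the threshold, but their simultaneous accuracy bounds still multiply the composition cost by $\log m$.

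When all counts are available in advance, the large margin mechanism [13] and the Limited Domain procedure [12] avoid dependence on the number of candidates. We borrow from [12] the use of an order statistic as a data-dependent threshold. Our setting differs in that each answer must be given before the next query is chosen. For a single query, Gu and Cai [25] give a stability test that succeeds with probability one on sufficiently stable inputs.

Dagan and Kur [14] answer $k$ adaptive queries with independent noise bounded by $O(\sqrt{kL}/\varepsilon)$, provided $\delta\ge\exp(-k/\mathrm{polylog}\,k)$. Ghazi, Kumar and Manurangsi [15] obtain this error in expectation for all $\delta$, for nonadaptive queries. We need bounded noise, adaptivity and all $\delta$ together, and obtain them from a secret radius shared by all draws. A shared random radius also underlies the pure DP mechanisms of [16, 17]. We analyze ours by shifting it, as the SVT proof shifts its threshold. One-sided exponential noise in SVT appears in [18].

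Checking the guesses of an online learner with SVT is a standard idea [19], and finite Littlestone dimension is known to characterize private PAC learnability [20]. Our lower bounds adapt fingerprinting [23], the group privacy argument of [16], and the nested intervals with which Cohen et al. [9] proved a logarithmic lower bound for monitoring a counter. The argument of [9] needs $\delta$ to shrink with the horizon. Ours holds for fixed $\delta$, which is essential on unbounded streams.

## 2 PRELIMINARIES

We first fix the privacy model, and then recall the tools that we use. Throughout, $0<\varepsilon\le1$ and $0<\delta\le1/2$, so $L>1$.

### 2.1 DIFFERENTIAL PRIVACY

A dataset is a finite multiset of user records from a countably infinite universe. Two datasets are *neighbors* if one is obtained from the other by adding a record. A real query has *sensitivity 1* if its values on neighbors differ by at most 1. An online mechanism holds a dataset and answers one query per round. An *analyst* chooses each query from the earlier answers.

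**Definition 2.1** (Differential privacy, [2, 7]). *An online mechanism is $(\varepsilon,\delta)$-DP if, for every analyst, every finite number of rounds and all neighbors $D,D'$, the laws $P,P'$ of the transcript satisfy $P(O)\le e^\varepsilon P'(O)+\delta$ for every event $O$.*

The inequality extends to infinite transcripts by approximating events with finite ones. In privacy proofs we may take the analyst to be deterministic.

**Definition 2.2.** *Write $P\preceq_\rho Q$ if $P$ is absolutely continuous with respect to $Q$ and $\mathbb E_P[(dP/dQ)^t]\le e^{\rho t(t+1)}$ for all $t>0$.*

This is one direction of the Rényi divergence condition in concentrated DP [24]. It is preserved by post-processing, and $\rho$ adds over independent pairs. We use the following standard tail bound.

**Lemma 2.3.** *Consider a finite adapted process in which $o_i$ has conditional law $P_i$ given the past. Suppose the past also determines $Q_i$ and $\rho_i$, with $P_i\preceq_{\rho_i}Q_i$, and that always $\sum_i\rho_i\le\varepsilon^2/(100L)$. Then $\sum_i\ln\frac{dP_i}{dQ_i}(o_i)\le\varepsilon/4$ with probability at least $1-\delta/2$.*

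*Proof.* Let $\ell_i$ be the $i$th summand and $\rho=\varepsilon^2/(100L)$. The process $\exp\sum_{j\le i}(t\ell_j-t(t+1)\rho_j)$ is a supermartingale. Markov's inequality with $t=\sqrt{L/\rho}$ gives $\Pr[\sum_i\ell_i>\rho+2\sqrt{\rho L}]\le e^{-L}=\delta/2$. Finally, $\rho+2\sqrt{\rho L}\le\varepsilon/100+\varepsilon/5<\varepsilon/4$. □

### 2.2 STABILITY AND ONLINE PREDICTION

**Definition 2.4** (Stability, [4]). *A function $f$ is $t$-stable on $D$ if $f(D')=f(D)$ for every $D'$ reached from $D$ by at most $t$ additions and removals. The distance to instability, $dist_f(D)$, is the supremum of such integers $t$.*

The function $\min(dist_f,T)$ has sensitivity 1. If $f$ differs on two neighbors, then $dist_f$ is zero on both.

Let $\mathcal Z\neq\emptyset$ and $\mathcal Y$ be countable sets of contexts and answers, with $|\mathcal Y|\ge2$. Let $\mathcal C$ be a nonempty class of functions from $\mathcal Z$ to $\mathcal Y$.

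**Definition 2.5** (Littlestone dimension, [21, 22]). *Label each internal node of a complete binary tree with a context, and its two outgoing edges with distinct answers. The tree is shattered if every root-to-leaf path agrees with some $c\in\mathcal C$. The Littlestone dimension of $\mathcal C$ is the supremum of the depths of shattered trees.*

**Theorem 2.6** ([21, 22]). *If $\mathcal C$ has Littlestone dimension $d<\infty$, there is a deterministic online predictor, SOA, that makes at most $d$ mistakes on every sequence of context–answer pairs consistent with a member of $\mathcal C$.*

### 2.3 THE SPARSE VECTOR TECHNIQUE

For comparison, we state the classical guarantee in our normalization.

**Theorem 2.7** (Theorem 3.26 of [7]). *There is an $(\varepsilon,\delta)$-DP algorithm for $m$ sensitivity-1 queries with the following property, for some $T=O(\sqrt{kL}\ln(2m/\beta)/\varepsilon)$. If at most $k$ values are positive, then with probability at least $1-\beta$ it answers $\perp$ to all values at most $0$ and $\top$ to all values at least $T$.*

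## 3 PRIVATE THRESHOLD TESTS WITHOUT A HORIZON

On an infinite stream, fresh unbounded noise of a fixed scale eventually causes an error. We therefore use bounded noise. Let $U$, with or without subscripts and primes, denote independent variables of density $\frac32(1-|u|)^2$ on $[-1,1]$. Set
$$B=1+2L/\varepsilon,\qquad r_0=50\sqrt{kL}/\varepsilon,\qquad R=r_0+B.$$
Let $G$ have density proportional to $e^{-\varepsilon g/2}$ on $[0,B]$. It is drawn once and kept secret, and every test uses the noise radius $r_0+G$. Increasing $G$ by one widens the noise enough to cover the effect of one user on all queries at once.

With bounded noise, only queries near the threshold $T/2$ leak information. We need an alarm that stops the algorithm when more than $k$ of them have arrived. The $(k+1)$th smallest distance to the threshold has sensitivity 1 and serves this purpose.

A noisy alarm checked in every round would bring back $\log m$. So we check it *only when about to output $\top$*. If it rings, the algorithm outputs $\perp$ from then on and makes no announcement. The result is Algorithm 1.

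**Algorithm 1** QSV: Quiet Sparse Vector

```
QSV(D, k, T, ε, δ)                      # requires k ≥ 1 and T ≥ 2R
 1: Draw G and set state = on
 2: for each sensitivity-1 query q_i do
 3:     Let x_i = q_i(D)
 4:     Let γ_i be the (k+1)th smallest of |x_1 − T/2|, ..., |x_i − T/2|,
        with γ_i = ∞ if i ≤ k
 5:     If state = off, then output ⊥ and continue
 6:     Let b_i = 1 if x_i + (r_0 + G)·U_i > T/2, and b_i = 0 otherwise
 7:     If b_i = 0, then output ⊥ and continue
 8:     Draw a fresh exponential variable E with mean 8/ε
 9:     If E < γ_i + G − (R + B + 2), then output ⊤
10:     Else set state = off and output ⊥
11: end for
```

The algorithm stores $O(k)$ numbers. Since $T\ge2R$, the event $b_i=1$ implies $x_i>0$. We also allow a query to carry a *payload*: a function $f_i$ that is 1-stable on every dataset where $q_i$ is positive. The value $f_i(D)$ is then output along with $\top$.

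The privacy proof uses two lemmas. The first says that a wider copy of our noise covers a narrower one as well as Gaussian noise would, up to a constant. The relation in the opposite direction is false.

**Lemma 3.1.** *Let $r>0$ and $|u-u'|\le h$. If $P$ is the law of $u+rU$ and $Q$ is the law of $u'+(r+h)U$, then $P\preceq_{24h^2/r^2}Q$.*

*Proof.* Translate so that $u=0$. For $z\sim P$, put $w=r-|z|$ and $w'=r+h-|z-u'|$. Almost surely $0<w\le w'\le w+2h$, which gives absolute continuity. The variable $w$ has density $3w^2/r^3$ on $[0,r]$, so
$$\mathbb E[1/w]=\frac{3}{2r},\qquad \mathbb E[1/w^2]=\frac3{r^2}.$$
The log likelihood ratio is $3\ln(1+h/r)-Y\le 3h/r-Y$, where $Y=2\ln(w'/w)$. Since $0\le Y\le4h/w$, we have $\mathbb EY^2\le48h^2/r^2$.

Next we bound $\mathbb EY$ from below. Given $w$, the sign of $z$ is uniform, so the conditional mean of $|z-u'|$ is $\max(|z|,|u'|)$. Hence $\mathbb E[w'-w\mid w]\ge h-(h-|z|)_+$. Also,
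$$\mathbb E\frac{(h-|z|)_+}{w}=\int_0^r(h-s)_+\frac{3(r-s)}{r^3}\,ds\le\frac{3h^2}{2r^2}.$$
Using $\ln(1+y)\ge y-y^2/2$ for $y\ge0$, we obtain
$$\mathbb EY\ge2\,\mathbb E\frac{w'-w}{w}-\mathbb E\frac{4h^2}{w^2}\ge\frac{3h}r-\frac{15h^2}{r^2}.$$
Finally, $e^{-y}\le1-y+y^2/2$ for $y\ge0$, so
$$\mathbb E_P\Big(\frac{dP}{dQ}\Big)^t\le\exp\Big(\frac{3th}{r}-t\,\mathbb EY+\frac{t^2}2\mathbb EY^2\Big)\le\exp\Big((15t+24t^2)\frac{h^2}{r^2}\Big).\qquad\square$$

**Lemma 3.2.** *Let $P_{D,g}$ be the transcript law of a mechanism on $D$ given $G=g$. Suppose that for every analyst and horizon, all ordered pairs of neighbors $D,D'$, all $g\in[0,B-1]$ and all events $O$,*
$$P_{D,g}(O)\le e^{\varepsilon/2}P_{D',g+1}(O)+\delta/2.\tag{1}$$
*Then the mechanism is $(\varepsilon,\delta)$-DP.*

*Proof.* We have $\Pr[G>B-1]\le e^{-\varepsilon(B-1)/2}=\delta/2$. For $g\le B-1$, the density of $G$ at $g$ is $e^{\varepsilon/2}$ times its density at $g+1$. Integrating (1) gives the claim. □

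Note that (1) holds whenever $dP_{D,g}/dP_{D',g+1}\le e^{\varepsilon/2}$ except on an event of $P_{D,g}$-probability at most $\delta/2$. The lemmas already extend the bounded-noise theorem of [14] to every $\delta$.

**Corollary 3.3.** *Answering $k$ adaptive sensitivity-1 queries by $q_i(D)+(r_0+G)U_i$ is $(\varepsilon,\delta)$-DP. Every error is at most $(50\sqrt{kL}+3L)/\varepsilon$.*

*Proof.* Apply Lemma 3.1 with $h=1$ in each round. Since $24k/r_0^2\le\varepsilon^2/(100L)$, Lemma 2.3 gives (1). The error is at most $R$. □

**Theorem 3.4.** ***QSV**, with or without payloads, is $(\varepsilon,\delta)$-DP.*

*Proof.* Fix an analyst, a horizon, neighbors $D,D'$ and $g\le B-1$. We compare the run on $(D,g)$ with the run on $(D',g+1)$ along the same transcript, and use primes for the second run. Define
$$\theta_i=\gamma_i+g-(R+B+2),\qquad\theta_i'=\gamma_i'+g+1-(R+B+2).$$
Order statistics have sensitivity 1, so $\theta_i\le\theta_i'\le\theta_i+2$.

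First suppose $\gamma_i\le R+1$. Then $\theta_i\le-2$ and $\theta_i'\le0$. Since $\gamma_i$ never increases, *both* runs output only $\perp$ from round $i$ on.

We now refine the transcript. Call round $i$ *live* if $\gamma_i>R+1$ and no earlier round was recorded as $\dagger$. Here $\gamma_i$ is computed from $D$ in both runs. In a live round, record $\dagger$ if Line 10 is executed, and record the output otherwise. In every other round both runs output $\perp$, and we record $\perp$. The real transcript is recovered by replacing $\dagger$ with $\perp$, so it suffices to prove (1) for the refined one.

The earlier symbols determine whether a round is live, and in a live round both runs are on. Let $P_i,Q_i$ be the laws of $b_i$ in the two runs. The probabilities of the three symbols are as follows.

| Symbol | Run on $(D,g)$ | Run on $(D',g+1)$ |
|---|---|---|
| $\perp$ | $P_i(0)$ | $Q_i(0)$ |
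| $\top$ | $P_i(1)\Pr[E<\theta_i]$ | $Q_i(1)\Pr[E<\theta_i']$ |
| $\dagger$ | $P_i(1)\Pr[E\ge\theta_i]$ | $Q_i(1)\Pr[E\ge\theta_i']$ |

If the first run can output $\top$, then $x_i>0$, so any payload has the same value on $D$ and $D'$. Moreover,
$$\Pr[E<\theta_i]\le\Pr[E<\theta_i'],\qquad\Pr[E\ge\theta_i]\le e^{\varepsilon/4}\Pr[E\ge\theta_i'].$$
The symbol $\dagger$ occurs at most once. Thus the likelihood ratio of the refined transcript is at most
$$e^{\varepsilon/4}\prod_{i\text{ live}}\frac{P_i(b_i)}{Q_i(b_i)}.$$

If $|x_i-T/2|>R+1$, then $P_i$ and $Q_i$ are the same point mass, because both noise radii are at most $R$. By the definition of $\gamma_i$, at most $k$ live rounds are not of this kind. In each of them, Lemma 3.1 gives $P_i\preceq_{24/r_0^2}Q_i$. By Lemma 2.3, the product is at most $e^{\varepsilon/4}$ except with probability $\delta/2$. This proves (1), and Lemma 3.2 completes the proof. □

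## 4 UTILITY ANALYSIS

We first give the guarantee of **QSV**, and then show that no algorithm improves it by more than a constant factor.

**Theorem 4.1.** *Let $d\ge1$, $0<\beta<1$ and*
$$T\ge\big(100\sqrt{kL}+16L+16\ln(d/\beta)\big)/\varepsilon.\tag{2}$$
*For every dataset and analyst, **QSV** has the following properties on an infinite stream.*

*(a) It always outputs $\perp$ when $x_i\le0$.*

*(b) With probability at least $1-\beta$, it outputs $\top$ in every round $i$ such that $x_i\ge T$, at most $d$ of $x_1,\dots,x_i$ are positive, and at most $k$ of them lie in $(0,T)$.*

*Proof.* Since $R+B+2\le r_0+8L/\varepsilon$, condition (2) gives
$$T/2\ge R+B+2+(8/\varepsilon)\ln(d/\beta).$$
In particular, while the algorithm is on, $x_i\le0$ forces $b_i=0$ and $x_i\ge T$ forces $b_i=1$. This proves (a).

With probability at least $1-\beta$, the first $d$ exponential variables drawn are all below $(8/\varepsilon)\ln(d/\beta)$. Consider a round $i$ as in (b). At most $d$ such variables are drawn through round $i$, and $\gamma_j\ge T/2$ for all $j\le i$. So every test on Line 9 through round $i$ succeeds. □

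With $d=k$, the hypothesis is that of Theorem 2.7, and the bound is $O((\sqrt{kL}+L+\ln(1/\beta))/\varepsilon)$.

### 4.1 MATCHING LOWER BOUNDS

In all lower bounds we assume $\delta\le10^{-4}\varepsilon^2$ and allow failure probability $0.1$. Then $L>9.9$ and
$$2\delta/\varepsilon\le\sqrt\delta/50\le\eta,\qquad\text{where }\eta:=e^{-L/2}/30.$$
A general mechanism may inspect the dataset and the descriptions of the queries. The next lemma shows that, on large enough datasets, this does not help.

**Lemma 4.2.** *For each $x\in\mathbb Z^m$ there are a random dataset $D$ and random nonadaptive integer-valued sensitivity-1 queries with $q_i(D)=x_i$, such that:*

*(i) the law of $(D,q_1,\dots,q_i)$ depends on $x$ only through $x_1,\dots,x_i$;*

*(ii) for any $(\varepsilon,\delta)$-DP mechanism, the laws $K_x$ of its answers satisfy, for all $x,x'$ and $O$,*
$$K_x(O)\le e^{\varepsilon\|x-x'\|_\infty}\big(K_{x'}(O)+\eta\big).\tag{3}$$

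*Proof.* Identify $3^m$ records with the vectors $v\in\{-1,0,1\}^m$, and treat all other records as zero vectors. Let $D$ contain $H_v$ copies of $v$, where the $H_v$ are independent and uniform on $\{1,\dots,N\}$ and $N\ge e/\delta$. Let $o=\sum_vH_vv-x$, and define $q_i(S)=\sum_{v\in S}v_i-o_i$ for every dataset $S$. Then $q_i(D)=x_i$ and (i) holds.

Suppose $x'=x+v$ with $v\in\{-1,0,1\}^m$. Adding one copy of $v$ to $D$ while replacing $x$ by $x'$ leaves $o$, and hence every query, unchanged. It changes the law of $H$ by $1/N$ in total variation. Therefore
$$K_x(O)\le e^\varepsilon\big(K_{x'}(O)+1/N\big)+\delta\le e^\varepsilon K_{x'}(O)+2\delta.$$
Iterating $s=\|x-x'\|_\infty$ times and using $\sum_{j<s}e^{j\varepsilon}\le e^{s\varepsilon}/\varepsilon$ gives (3). □

The next three lemmas concern any family of laws satisfying (3). Each accounts for one term of (2).

**Lemma 4.3.** *Let $M\ge1/\eta$. Suppose $x^{(1)},\dots,x^{(M)}$ are within $\ell_\infty$ distance $\Delta$ of $x^{(0)}$, and disjoint events $O_i$ satisfy $K_{x^{(i)}}(O_i)\ge0.9$. Then $\Delta\ge L/(2\varepsilon)$.*

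*Proof.* Some $i$ has $K_{x^{(0)}}(O_i)\le\eta$. Then $0.9\le2\eta e^{\varepsilon\Delta}=e^{\varepsilon\Delta-L/2}/15$. □

**Lemma 4.4.** *Suppose the answers determine bits $b_1,\dots,b_m$. Let $u_j$ and $\Delta_j\ge1$ be integers such that, for all $x\in\mathbb Z^m$, we have $K_x(b_j=1)\le0.1$ if $x_j=u_j$, and $K_x(b_j=1)\ge0.9$ if $x_j\ge u_j+\Delta_j$. Then*
$$\sum_j(\Delta_j+L/\varepsilon)^{-2}\le500\,\varepsilon^2/L.$$

*Proof.* Let $w=\lfloor L/(2\varepsilon)\rfloor\ge L/(3\varepsilon)$, $n_j=\lceil\Delta_j/w\rceil$ and $V=\sum_jn_j^{-2}$. Since $wn_j\le\Delta_j+L/\varepsilon$, the sum in the lemma is at most $V/w^2$. So it suffices to show $V\le51L$, and we may assume $V\ge2$.

Independently draw $X_j$ uniformly from $\{0,\dots,n_j-1\}$ and $Z_j$ uniformly from $\{0,1\}$. Use the input $u+w(X+Z)$, and define $\zeta_j=2Z_j-1$ and $S=\sum_jb_j\zeta_j/n_j$. For any function $F$, a telescoping sum gives
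$$\mathbb E[\zeta_jF(X_j+Z_j)]=\frac{F(n_j)-F(0)}{2n_j}.$$
Applying this in coordinate $j$ gives $\mathbb E[b_j\zeta_j]\ge0.4/n_j$. Applying it in two coordinates $j\ne l$ to the conditional mean of $b_jb_l$, which lies in $[0,1]$, gives $\mathbb E[b_jb_l\zeta_j\zeta_l]\le1/(2n_jn_l)$. Hence
$$\mathbb ES\ge2V/5,\qquad\mathbb ES^2\le V+V^2/2\le V^2.$$
By Cauchy–Schwarz, $\mathbb ES\le V/5+\sqrt{\mathbb ES^2\cdot\Pr[S>V/5]}$, so $\Pr[S>V/5]\ge1/25$.

On the input $u+wX$, the bits are independent of $Z$, and Hoeffding's inequality bounds the same probability by $e^{-V/50}$. The two inputs are within distance $w$. Applying (3) for each $(X,Z)$ and averaging gives
$$1/25\le e^{L/2-V/50}+1/30.$$
Thus $V\le25L+50\ln150\le51L$. □

The last lemma concerns stopping in time. A level-by-level argument would lose an additive $\delta$ at every level. We instead erase all odd levels at once, and then all even levels, so that privacy is used only twice.

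**Lemma 4.5.** *Let $t\ge1$. For each $\xi\in\mathbb Z_{\ge0}^m$, let $\tau\in\{1,\dots,m,\infty\}$ have law $K_\xi$, where these laws satisfy (3). Suppose that:*

*(a) $K_\xi(\tau=i)$ depends only on $\xi_1,\dots,\xi_i$;*

*(b) $K_0(\tau<\infty)\le0.1$;*

*(c) $K_\xi(\tau\le i)\ge1/2$ whenever $\xi_i\ge t$.*

*Then $t>\lfloor1/\varepsilon\rfloor\,\lfloor(\ln m)/7\rfloor$.*

*Proof.* Put $s=\lfloor1/\varepsilon\rfloor$ and $n=\lfloor(\ln m)/7\rfloor$, and suppose $sn\ge t$. Let $W$ be the set of strings in $\mathbb Z_{\ge0}^n$ with digit sum at most $250n$. Then $|W|=\binom{251n}{n}\le(251e)^n\le m$. Name the first $|W|$ rounds by the strings of $W$ in lexicographic order, and discard the other rounds.

Draw $\omega\in\mathbb Z_{\ge0}^n$ with independent digits, where $\Pr[\omega_j=a]=\frac1{25}(\frac{24}{25})^a$. Each digit has mean 24, so $\Pr[\omega\in W]\ge0.9$ by Markov's inequality.

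Write $\ell(v,w)$ for the length of the longest common prefix of two strings. For a function $\phi$, let $\Pr_\phi$ denote probability over $\omega$ and $\tau$ when $\xi_v=s\,\phi(\ell(v,\omega))$. Let $A_j$ be the event that $\tau\in W$, $\tau\le\omega$ and $\ell(\tau,\omega)=j$. When $\phi$ is the identity and $\omega\in W$, we have $\xi_\omega=sn\ge t$. So (c) gives
$$\sum_{j=0}^n\Pr\nolimits_{\mathrm{id}}[A_j]\ge0.45.\tag{4}$$

We use the following property of lexicographic order:
$$v\le w\le\omega\ \implies\ \ell(v,\omega)=\min\{\ell(v,w),\ell(w,\omega)\}.\tag{5}$$
By (5), if $w\le\omega$ and $\ell(w,\omega)=0$, the stream is zero through round $w$. So (a) and (b) give $\Pr_{\mathrm{id}}[A_0]\le0.1$.

Next let $1\le j\le n$ and suppose $\phi(j-1)=\phi(j)$. Fix $w\in W$. By (5), all $\omega\ge w$ with $\ell(w,\omega)\in\{j-1,j\}$ produce the same stream through round $w$. By (a), they give the same probability to $\tau=w$. The case $\ell(w,\omega)=j-1$ occurs exactly when the first $j-1$ digits agree and $\omega_j>w_j$. The case $\ell(w,\omega)=j$ requires that those digits agree and $\omega_j=w_j$. Since $\Pr[\omega_j=w_j]=\Pr[\omega_j>w_j]/24$, summing over $w$ gives
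$$\Pr\nolimits_\phi[A_j]\le\Pr\nolimits_\phi[A_{j-1}]/24.$$

For $\phi(j)=2\lfloor j/2\rfloor$, it follows that the union of the $A_j$ with $j$ odd has probability at most $1/24$. For $\phi(j)=2\lceil j/2\rceil$, the same holds for the union over even $j\ge2$. Both streams are within distance $s\le1/\varepsilon$ of the identity stream. Applying (3) for each $\omega$ and averaging gives
$$\sum_{j=0}^n\Pr\nolimits_{\mathrm{id}}[A_j]\le0.1+2e\,(1/24+\eta)<0.33,$$
which contradicts (4). □

**Theorem 4.6.** *Let $1\le k\le d$ and $\delta\le10^{-4}\varepsilon^2$. If an $(\varepsilon,\delta)$-DP mechanism has properties (a) and (b) of Theorem 4.1 for an integer $T\ge1$ and $\beta=0.1$, then $T=\Omega((\sqrt{kL}+L+\ln d)/\varepsilon)$.*

*Proof.* Use the laws of Lemma 4.2. Let $x^{(0)}=0$, let $x^{(i)}$ equal $T$ in round $i$ and zero elsewhere, and let $O_i$ say that the first $\top$ is in round $i$. Lemma 4.3 gives $T\ge L/(2\varepsilon)$.

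Lemma 4.4, on $k$ rounds with $u_j=0$ and $\Delta_j=T$, gives $T+L/\varepsilon\ge\sqrt{kL/500}/\varepsilon$.

Lemma 4.5, on $d$ rounds with $x_i=(T-\xi_i)_+$ and $\tau$ the time of the first $\perp$, gives $T>\lfloor1/\varepsilon\rfloor\lfloor(\ln d)/7\rfloor$. The three bounds together prove the claim. □

Lemma 4.5 also shows why the algorithm must be quiet. Suppose a mechanism outputs only $\perp$ on the zero stream, and on every stream outputs $\top$ or a warning no later than the first value that reaches $T$, each with probability $0.9$. Take $x=\xi$, and let $\tau$ be the time of the first output other than $\perp$. The lemma gives $T>\lfloor1/\varepsilon\rfloor\lfloor(\ln m)/7\rfloor$, which is impossible for all $m$.

## 5 PRIVATE GENERAL QUERIES

We now apply these tools to arbitrary stable queries, and then to numerical ones.

### 5.1 STABLE QUERIES

Algorithm 2 takes a guess with each query. The guess may depend on the query and on earlier answers, and it may be the symbol $\perp$, which is always wrong. **QSV** is used only to correct wrong guesses.

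**Algorithm 2** GS: Guess-and-Stability

```
GS(D, k, T, ε, δ)                       # T is an integer
 1: Start QSV(D, k, T, ε, δ)
 2: for each function f_i with guess y_i do
 3:     For every dataset S, let q_i(S) = min(dist_{f_i}(S), T)
        if f_i(S) ≠ y_i, and q_i(S) = 0 otherwise
 4:     Send q_i to QSV with payload f_i
 5:     If QSV outputs ⊤, then output a_i = f_i(D)
 6:     Else output a_i = y_i
 7: end for
```

Call round $i$ a *surprise* if $f_i$ is 1-stable on $D$ and $f_i(D)\ne y_i$.

**Theorem 5.1.** *If $T$ satisfies (2), then **GS** is $(\varepsilon,\delta)$-DP. With probability at least $1-\beta$, it answers every $T$-stable query exactly for as long as there have been at most $d$ surprises, of which at most $k$ were not $T$-stable.*

*Proof.* If $f_i$ agrees on two neighbors, then $q_i$ differs by at most 1 on them. Otherwise $q_i$ is zero on both. So $q_i$ has sensitivity 1, and $f_i$ is a valid payload. The positive values of $q_i(D)$ are exactly the surprises, and such a value equals $T$ exactly when $f_i$ is $T$-stable. A correct guess is always returned. Now apply Theorems 3.4 and 4.1. □

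The margin thus depends on how well the answers can be predicted. To measure this, let each query be a pair $(z_i,f_i)$, where $z_i\in\mathcal Z$ is a public context and $f_i$ maps datasets to $\mathcal Y$. For example, $z_i$ may be an input to be classified and $f_i(D)$ the vote of an ensemble trained on $D$.

**Definition 5.2** (Optimal margin). *A finite sequence of queries is regular on $D$ if, for some $c\in\mathcal C$, all but at most $k$ of them are $T$-stable and satisfy $f_i(D)=c(z_i)$. A mechanism has margin $T$ if, for every dataset and analyst, with probability at least $0.9$ it outputs $f_i(D)$ in every round $i$ such that $f_i$ is $T$-stable and the first $i$ queries are regular. Let $T^*(\mathcal C,k)$ be the least positive integer margin of an $(\varepsilon,\delta)$-DP mechanism, or $\infty$ if there is none.*

**Theorem 5.3** (Main theorem). *Let $k\ge1$ and $\delta\le10^{-4}\varepsilon^2$. For every class $\mathcal C$ of Littlestone dimension $d\in\{0,1,\dots,\infty\}$,*
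$$T^*(\mathcal C,k)=\Theta\left(\frac{\sqrt{kL}+L+\ln(d+1)}{\varepsilon}\right),$$
*with absolute constants. In particular, $T^*(\mathcal C,k)$ is finite if and only if $d$ is finite.*

*Proof.* **Upper bound.** Let $d<\infty$ and $d'=(k+1)(d+2)$. Run **GS** with the least integer $T$ satisfying (2) for $d'$ and $\beta=0.1$. This $T$ has the stated order, since $\ln(k+1)\le\sqrt k$.

Obtain the guesses from SOA, which is fed the released pairs $(z_i,a_i)$. Whenever its history becomes inconsistent with every member of $\mathcal C$, end the current *phase* and restart SOA with an empty history. The guesses depend only on contexts and released answers, so Theorem 5.1 gives privacy.

Condition on the success event of Theorem 5.1 and argue by induction on $i$. Suppose the first $i$ queries are regular, with witness $c$ and at most $k$ exceptional rounds. Every prefix is then regular, so by induction $a_j=f_j(D)=c(z_j)$ in all nonexceptional rounds $j<i$.

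Every phase completed before round $i$ therefore contains an exceptional round. So the first $i$ rounds split into at most $k+1$ phases, the last of which we cut off at round $i$. Within each phase, the history before its last round is consistent with $\mathcal C$. By Theorem 2.6, the phase has at most $d+1$ nonexceptional rounds with a wrong guess.

In total there are at most $(k+1)(d+1)+k\le d'$ surprises, and at most $k$ queries are not $T$-stable. So if $f_i$ is $T$-stable, it is answered exactly.

**Lower bound.** Take a mechanism with margin $T$, and put $t=T+1$. Given distinct answers $y^-,y^+$ and an integer-valued sensitivity-1 query $q$, let $f=y^+$ where $q>0$ and $f=y^-$ elsewhere. This function is $T$-stable whenever $|q(D)|\ge t$. For any fixed sequence of contexts and answer pairs, Lemma 4.2 thus gives laws $K_x$ satisfying (3).

First fix $c\in\mathcal C$ and a context $z$, and use $y^-=c(z)$ and a fixed $y^+\ne y^-$ in every round. Let $x^{(0)}$ be constantly $-t$, and obtain $x^{(i)}$ by changing round $i$ to $t$. These streams are regular because $k\ge1$. Let $O_i$ say that the first answer $y^+$ is in round $i$. Lemma 4.3 gives
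$$t\ge L/(4\varepsilon).\tag{6}$$

Second, every sequence of $k$ queries is regular. Apply Lemma 4.4 with $u_j=-t$, $\Delta_j=2t$, and $b_j$ indicating the answer $y^+$. Together with (6), this gives
$$6t\ge2t+L/\varepsilon\ge\sqrt{kL/500}/\varepsilon.\tag{7}$$

Third, take a shattered tree of finite depth $m$, with $1\le m\le d$, and follow the path given by independent uniform signs $s_1,\dots,s_m$. Round $i$ uses the context and the two answers at the $i$th node, which depend only on $s_1,\dots,s_{i-1}$. For $\xi\in\mathbb Z_{\ge0}^m$, set $x_i=s_i(t-\xi_i)_+$. Let $\tau$ be the first round whose answer differs from the label of the edge taken.

We check the hypotheses of Lemma 4.5 for the law of $\tau$, averaged over the signs.

- For fixed signs, the map $\xi\mapsto x$ does not increase $\ell_\infty$ distances. So (3) holds, and it survives averaging.
- Property (a) follows from Lemma 4.2(i).
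- If $\xi=0$, all queries are $T$-stable and agree with a member of $\mathcal C$, because the tree is shattered. This gives (b).
- If $\xi_i\ge t$, then $x_i=0$, so the mechanism's view through round $i$ is independent of $s_i$. Its answer misses the edge label with probability at least $1/2$. This gives (c).

Hence $t>\lfloor1/\varepsilon\rfloor\lfloor(\ln m)/7\rfloor$. If $d=\infty$, this fails for large $m$, so no finite margin exists. If $1\le d<\infty$, take $m=d$ and combine with (6) and (7). If $d=0$, those two bounds suffice. Finally, $T\ge t/2$. □

The problem studied in [1, 5] has a finite horizon and no restriction on the answers.

**Corollary 5.4.** *Let $1\le k\le m$ and $\delta\le10^{-4}\varepsilon^2$. For $m$ adaptive queries with an infinite range of answers, of which at most $k$ are not $T$-stable, the optimal margin is $\Theta((\sqrt{kL}+L+\ln m)/\varepsilon)$. It is attained by a mechanism that always outputs either the exact answer or $\perp$.*

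*Proof.* For the upper bound, always guess $\perp$ and take $d=m$ in Theorem 5.1.

The second and third lower bound arguments above use at most $m$ rounds, so only (6) needs a new proof. Ask for the most frequent record, with a fixed rule for ties. This query is $T$-stable on the dataset of $t=T+1$ copies of any record $y$. That dataset is at distance $t$ from the empty dataset, on which some $y$ is output with probability at most $\eta$. Group privacy gives $0.9\le2\eta e^{\varepsilon t}$, which implies (6). □

We also obtain a version of the selection problem of [1] that runs forever. In each round the analyst defines a histogram on an unknown domain, to each count of which a user contributes 0 or 1. Let $h_1\ge h_2\ge\cdots$ be its sorted counts. A user may contribute in every round.

**Corollary 5.5.** *For $k\ge1$ there is an $(\varepsilon,\delta)$-DP mechanism that reads only the top $\ell+1$ elements in each round and has the following property, for some*
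$$T=O\big((\sqrt{kL}+L+\ln((d+1)/\beta))/\varepsilon\big).$$
*Suppose the top-$\ell$ set changes at most $d$ times, and $h_\ell-h_{\ell+1}>T$ in all but $k$ rounds. Then with probability at least $1-\beta$, the mechanism releases the exact unordered top-$\ell$ set in every round with that gap.*

*Proof.* In **GS**, replace $dist_{f_i}$ by $(h_\ell-h_{\ell+1}-1)_+$. This has sensitivity 1 and is positive only where the top-$\ell$ set is 1-stable, so the proof of Theorem 5.1 applies. Guess the previous answer. By induction, a guess can be wrong only in the first round, at a change, or just after a round with a small gap. There are thus at most $d+k+1$ surprises. □

The required gap does not depend on $\ell$, the domain, or the number of rounds.

### 5.2 NUMERICAL QUERIES

For numerical answers we need not fix $k$ or switch off. Instead, the noise grows as large values accumulate.

A *profile* is a nondecreasing sequence $\sigma_1,\sigma_2,\ldots\in(0,\infty]$ with $\sigma_1<\infty$. It is *admissible* if
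$$\sigma_1\ge L/\varepsilon\qquad\text{and}\qquad\sum_k\sigma_k^{-2}\le\varepsilon^2/L.$$
One example equals $(\sqrt{kL}+L)/\varepsilon$ up to a chosen index $k$ and is infinite afterwards. An example with no parameter is $\sigma_k=(L+2\sqrt{kL}\ln(k+1))/\varepsilon$.

Let $x^*_{i,j}$ be the $j$th largest of $|x_1|,\dots,|x_i|$, or zero if $j>i$.

**Algorithm 3** NS: Numerical Stream

```
NS(D, σ, ε, δ)                          # σ is admissible, A = 1120
 1: Draw G
 2: for each sensitivity-1 query q_i do
 3:     Let x_i = q_i(D)
 4:     Let λ_i = min over k ≥ 1 of max(x*_{i,k+1}, A·σ_k)
 5:     Let r_i = λ_i + 6G
 6:     If |x_i| − 4λ_i + r_i·U_i > 0, then output a_i = x_i + r_i·U'_i
 7:     Else output a_i = 0
 8: end for
```

**Theorem 5.6.** ***NS** is $(\varepsilon,\delta)$-DP. With probability one, for all rounds $i$ and all $k\ge1$,*
$$|a_i-x_i|\le\min\big\{|x_i|,\ 6\max(x^*_{i,k+1},A\sigma_k)\big\}.$$

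*Proof.* We have $\lambda_i\ge AL/\varepsilon\ge6B+4$, so $r_i\le2\lambda_i$. If the test passes, then $|x_i|>2\lambda_i$ and the error is at most $2\lambda_i$. Otherwise the error is $|x_i|\le6\lambda_i$. This proves the error bound.

For privacy, compare the runs on $(D,g)$ and $(D',g+1)$ over a finite horizon, as before. The level $\lambda_i$ has sensitivity 1, so $r_i'-r_i\in[5,7]$. Call round $i$ *active* if $|x_i|>2\lambda_i$.

In an inactive round, the first run outputs zero. So does the second, because
$$|x_i'|-4\lambda_i'+r_i'\le(2\lambda_i+1)-3(\lambda_i-1)+6B\le0.$$
In an active round, the output is a fixed function of two independent noisy numbers, centered at $|x_i|-4\lambda_i$ and $x_i$. Each center differs by at most 5 between the runs. Lemma 3.1 with $h=r_i'-r_i$ therefore allows $\rho_i=2\cdot24\cdot49/\lambda_i^2=2352/\lambda_i^2$.

It remains to sum over active rounds. Let $s$ be a power of two, and consider the active rounds with $s\le\lambda_i<2s$, if there are any. Each has $|x_i|>2s$. In the last of them, some $k$ satisfies $x^*_{i,k+1}<2s$ and $A\sigma_k<2s$. So their number is at most $k\le|\{j:A\sigma_j<2s\}|$. Summing over powers of two gives
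$$\sum_{i\text{ active}}\lambda_i^{-2}\le\sum_j\ \sum_{s>A\sigma_j/2}s^{-2}\le\frac{16}{3A^2}\sum_j\sigma_j^{-2}.$$
Hence $\sum_i\rho_i\le12544\,\varepsilon^2/(A^2L)=\varepsilon^2/(100L)$. Lemmas 2.3 and 3.2 complete the proof. □

Admissibility is also necessary, even for exactly sparse streams and constant success probability.

**Theorem 5.7.** *Let $\delta\le10^{-4}\varepsilon^2$ and let $\sigma$ be a profile. Suppose an $(\varepsilon,\delta)$-DP mechanism guarantees, for every dataset and analyst and with probability at least $0.9$, that $|a_i-x_i|\le\sigma_k$ for all $i,k$ such that at most $k$ of $x_1,\dots,x_i$ are nonzero. Then $202\,\sigma$ is admissible.*

*Proof.* Put $\Delta_j=\lfloor2\sigma_j\rfloor+1$ when $\sigma_j$ is finite. Apply Lemma 4.3 to the zero stream and the streams with a single nonzero value $\Delta_1$. Here $O_i$ says that the first answer above $\sigma_1$ is in round $i$. We get $\Delta_1\ge L/(2\varepsilon)$, so $\sigma_1\ge L/(6\varepsilon)>1$.

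On every stream, the error in round $j$ is at most $\sigma_j$ with probability at least $0.9$. Apply Lemma 4.4 to any initial segment on which $\sigma_j$ is finite, with $u_j=0$ and $b_j$ indicating $a_j>\sigma_j$. Since $\Delta_j+L/\varepsilon\le9\sigma_j$, we obtain
$$\sum_j\sigma_j^{-2}\le81\cdot500\,\varepsilon^2/L\le202^2\varepsilon^2/L.\qquad\square$$

## 6 CONCLUSION

We have determined the cost of exact private answers to a stream of stable queries. Answers that can be predicted are free. Stable answers that cannot be predicted cost the logarithm of their number, and borderline queries cost the square root of theirs. Consequently, one fixed margin serves an unbounded stream exactly when the class of answers is online learnable. The same methods remove the horizon from the classical accuracy guarantees of the sparse vector technique.

We have not optimized the constants or evaluated the algorithms empirically. The lower bounds use very large datasets, so better margins may be possible when the dataset size and the record universe are bounded in advance.

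## References

[1] R. S. Carvalho, K. Wang, L. Gondara, and C. Miao, "Differentially private top-k selection via stability on unknown domain," in *UAI*, 2020.

[2] C. Dwork, F. McSherry, K. Nissim, and A. Smith, "Calibrating noise to sensitivity in private data analysis," in *TCC*, 2006.

[3] C. Dwork and J. Lei, "Differential privacy and robust statistics," in *STOC*, 2009.

[4] A. G. Thakurta and A. Smith, "Differentially private feature selection via stability arguments, and the robustness of the lasso," in *COLT*, 2013.

[5] R. Bassily, O. Thakkar, and A. G. Thakurta, "Model-agnostic private learning," in *NeurIPS*, 2018.

[6] C. Dwork, M. Naor, O. Reingold, G. N. Rothblum, and S. Vadhan, "On the complexity of differentially private data release: efficient algorithms and hardness results," in *STOC*, 2009.

[7] C. Dwork and A. Roth, "The algorithmic foundations of differential privacy," *Foundations and Trends in Theoretical Computer Science*, 2014.

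[8] T. Steinke and J. Ullman, "Tight lower bounds for differentially private selection," in *FOCS*, 2017.

[9] E. Cohen, X. Lyu, J. Nelson, T. Sarlós, and U. Stemmer, "Lower bounds for differential privacy under continual observation and online threshold queries," in *COLT*, 2024.

[10] M. Bun, T. Steinke, and J. Ullman, "Make up your mind: The price of online queries in differential privacy," in *SODA*, 2017.

[11] E. Cohen and X. Lyu, "The target-charging technique for privacy analysis across interactive computations," in *NeurIPS*, 2023.

[12] D. Durfee and R. Rogers, "Practical differentially private top-k selection with pay-what-you-get composition," in *NeurIPS*, 2019.

[13] K. Chaudhuri, D. Hsu, and S. Song, "The large margin mechanism for differentially private maximization," in *NeurIPS*, 2014.

[14] Y. Dagan and G. Kur, "A bounded-noise mechanism for differential privacy," in *COLT*, 2022.

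[15] B. Ghazi, R. Kumar, and P. Manurangsi, "On avoiding the union bound when answering multiple differentially private queries," in *COLT*, 2021.

[16] T. Steinke and J. Ullman, "Between pure and approximate differential privacy," *Journal of Privacy and Confidentiality*, 2016.

[17] M. Hardt and K. Talwar, "On the geometry of differential privacy," in *STOC*, 2010.

[18] D. Durfee, "Unbounded differentially private quantile and maximum estimation," in *NeurIPS*, 2023.

[19] M. Hardt and G. N. Rothblum, "A multiplicative weights mechanism for privacy-preserving data analysis," in *FOCS*, 2010.

[20] N. Alon, M. Bun, R. Livni, M. Malliaris, and S. Moran, "Private and online learnability are equivalent," *Journal of the ACM*, 2022.

[21] N. Littlestone, "Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm," *Machine Learning*, 1988.

[22] A. Daniely, S. Sabato, S. Ben-David, and S. Shalev-Shwartz, "Multiclass learnability and the ERM principle," *Journal of Machine Learning Research*, 2015.

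[23] M. Bun, J. Ullman, and S. Vadhan, "Fingerprinting codes and the price of approximate differential privacy," in *STOC*, 2014.

[24] M. Bun and T. Steinke, "Concentrated differential privacy: Simplifications, extensions, and lower bounds," in *TCC*, 2016.

[25] J. Gu and T. T. Cai, "Learning sparse support under differential privacy: Adaptive algorithms and minimax limits," arXiv:2610.05867, 2026.
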